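# When Is Foresight Fair? A Trichotomy for Post-Deployment Optimal Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy that is optimal on static data can be outperformed by a fairer one once each is evaluated on the population it induces. This is known from comparisons among static threshold policies, which do not tell us what a decision-maker (DM) who anticipates the dynamics would do. We ask: *when is the best post-deployment policy, among all deterministic policies, at least as fair as the static policy it replaces?* We consider lending in which a repayment raises a score by $b$, a default lowers it by $d$, and a rejection lowers it by $s$. Under selective costs and Rawlsian fairness, we determine the fraction of the lowest group acceptance rate that is retained on every population. It takes only three values and does not depend on the fairness weight. It is $1/2$ if $b\le d$ and $0<s<d$, it is $0$ if $b>d>0$ and $s\ne d$, and it is $1$ otherwise. In the last case, every policy less fair than the static loss minimizer is Pareto-dominated. Under accuracy costs, the fraction is $0$ as soon as any decision can lower a score. *Whether foresight is guaranteed to serve decision-subjects can thus be read from the score update rule alone.*

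## 1 Introduction

A lender's decisions change the credit scores of its future applicants. Valdrighi, Valera and Raimundo (2026) showed that this can remove the conflict between the loss of the decision-maker (DM) and fairness to decision-subjects (DS). Among the threshold policies that are Pareto-optimal on static data, those with a small Rawlsian fairness weight can be dominated after deployment by fairer ones. Applicants just below the break-even score who repay a first loan return as profitable customers.

So there is a gain to collect, and a fairer policy collects some of it. A DM who knows the dynamics, however, need not stay among the static policies, or even among thresholds. It can open a starter program for low scores and then refuse a band of creditworthy applicants, because a default would drop them into that program. Such a policy admits some people and excludes others, so its net effect on access to credit is unclear.

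We therefore ask: *if the DM keeps its objective but optimizes it on the post-deployment population, over all deterministic policies, is the result at least as fair as the static choice?* Let $b$, $d$ and $s$ be the sizes of the score changes after repayment, default and rejection. We find the following.

1. The guaranteed fraction of the lowest group acceptance rate is exactly $1$, $1/2$ or $0$, according to how $b$, $d$ and $s$ compare (Theorem 5.1).
2. When it is $1$, every policy less fair than the static loss minimizer is dominated. A purely self-interested DM then raises each group's acceptance rate at least in proportion to its own gain on that group (Corollary 5.2).
3. The constants $(b,d,s)=(75,150,0)$ of Liu et al. (2018) give the value $1$. An arbitrarily small rejection penalty lowers it to $1/2$. Raising the repayment reward above the default penalty lowers it to $0$.
4. With accuracy costs there is no guarantee whenever $d>0$ or $s>0$ (Proposition 6.2).

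## 2 Related Work

### 2.1 Optimal Policies Before and After Deployment

On static data, threshold rules are optimal under common fairness constraints (Corbett-Davies et al., 2017), and the multi-stakeholder Pareto front is studied by Gupta et al. (2026) and Wilms and Heitz (2026). In performative prediction (Perdomo et al., 2020), a policy is scored on the distribution it induces. It is known that the usual threshold rules can then be suboptimal when individuals respond strategically (Tsirtsis et al., 2019; Penn and Patty, 2026). Our individuals are not strategic, and our concern is whom the optimal policy serves.

### 2.2 Self-Interest and Fairness in Dynamic Settings

Liu et al. (2018) introduced the lending dynamics used here. They showed that a myopic profit maximizer does not lower a group's mean score, provided every profitable loan raises the borrower's expected score. Jabbari and Wang (2026) give conditions under which investment policies reduce score gaps at little long-run cost. Jin et al. (2026) show that performatively stable models can be unfair. Closest in spirit to our question, Milli et al. (2019) show that a DM who adapts its threshold to strategic behavior increases the burden on individuals.

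Our model and objectives are those of Valdrighi et al. (2026). Their theorem gives a sufficient condition for small fairness weights to be dominated within the static Pareto set. For selective costs, rejection costs and Rawlsian fairness, we treat all measurable policies and all weights $\lambda<1$, and obtain the exact guarantee for all dynamics. Two standard tools enter the proof: convexification by rapid oscillation, and the layer-cake argument behind Hardy's lemma (Bennett and Sharpley, 1988).

## 3 Background: Objectives and Selection Dynamics

**Modeling and Notation.** A DS has a group $g\in\{0,1\}$, drawn with probability $\rho^g>0$, a score $X\in\mathbb R$ with density $p^g$, and a label $Y\sim\mathrm{Bern}(\alpha(X,g))$. The DM has *selective costs*: it pays $c_{FP}>0$ for an accepted DS with $Y=0$, pays $c_{TP}<0$ for one with $Y=1$, and pays nothing for a rejection. Put $\eta=c_{FP}-c_{TP}$. The break-even point is $\bar c=c_{FP}/\eta$, and an acceptance has expected cost $-\eta(\alpha-\bar c)$. A rejection costs the DS $\zeta>0$. An *instance* is a choice of these data satisfying the following assumption.

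**Assumption 3.1.** Each $p^g$ is continuous, bounded and positive. Each $\alpha(\cdot,g)$ is continuous, strictly increasing, and takes the value $\bar c$.

### 3.1 Policies and Dynamics

A *policy* $A=(A^0,A^1)$ is a pair of Borel sets of accepted scores. Fix $b,d,s\ge0$; these are $b^+,-b^-,-r$ in Valdrighi et al. (2026). Within a group, the score that would follow an acceptance and the actual new score are

$$
X^a=\begin{cases}X+b&\text{if }Y=1,\\ X-d&\text{if }Y=0,\end{cases}
\qquad
X_A=\begin{cases}X^a&\text{if }X\in A^g,\\ X-s&\text{if }X\notin A^g.\end{cases}
$$

The same policy is then applied to $X_A$, with a fresh label. For $c\in\mathbb R$, the post-deployment *acceptance rate* and *margin* of group $g$ are

$$
N^g(A)=P(X_A\in A^g\mid g),\qquad J^g_c(A)=\mathbb E\big[(\alpha(X_A,g)-c)\mathbf 1\{X_A\in A^g\}\mid g\big].
$$

For a half-line $T=[\theta,\infty)$ we have $N^g(T)=P(X\in T,\ X^a\in T\mid g)$, which is non-increasing in $\theta$.

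### 3.2 Multi-Objective Optimization

Write $N^{\min}=\min\{N^0,N^1\}$. The post-deployment DM loss and Rawlsian fairness loss are

$$
\mathcal L_{\rm post}(A)=-\eta\sum_g\rho^gJ^g_{\bar c}(A),\qquad \mathcal F_{\rm post}(A)=\zeta\,(1-N^{\min}(A)).
$$

Their pre-deployment versions are obtained by setting $b=d=s=0$. For $\lambda\in[0,1)$, the *static policy* $\theta_{(\lambda)}$ minimizes $(1-\lambda)\mathcal L_{\rm pre}+\lambda\mathcal F_{\rm pre}$ over pairs of thresholds in $[-\infty,\infty]$. In particular, $\theta_{(0)}$ accepts exactly when $\alpha\ge\bar c$.

## 4 Problem Formulation: Foresight May Exclude Qualified Applicants

We first solve the post-deployment problem in a case that includes the constants of Liu et al. (2018). Fix a group, let $\theta=\theta_{(0)}^g$, and put

$$
u(x)=p(x)\alpha(x)(\alpha(x+b)-\bar c),\qquad w(x)=p(x)(1-\alpha(x))(\alpha(x-d)-\bar c).
$$

**Proposition 4.1.** *Let $s=0$, $d\ge2b>0$ and $I=[\theta-b,\theta)$. The post-deployment DM loss is minimized by the policy that agrees with $[\theta,\infty)$ outside $I\cup(I+d)$ and, for each $y\in I$, takes an option of largest value:*

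| Option | Score $y$ | Score $y+d$ | Value |
|---|---|---|---|
| keep | reject | accept | $0$ |
| open | accept | accept | $u(y)+w(y+d)$ |
| swap | accept | reject | $u(y)-u(y+d)-u(y+d-b)-w(y+2d)$ |

Swapping is strictly best when $\alpha$ rises slowly enough above $\theta$ and $p(y)$ is large enough relative to the density at the other three scores. The optimal policy then rejects applicants above the break-even point, so the static and optimal policies cannot be compared by inclusion.

For general dynamics we use minimizing sequences, which avoids assuming that a minimizer exists.

**Definition 4.2 (Optimal sequence).** A sequence of policies $(A_n)$ is *$\lambda$-optimal* if $(1-\lambda)\mathcal L_{\rm post}(A_n)+\lambda\mathcal F_{\rm post}(A_n)$ converges to its infimum over all policies.

**Definition 4.3 (Retention ratio).** $R_\lambda(b,d,s)$ is the largest $R\in[0,1]$ such that, for every instance and every $\lambda$-optimal sequence,

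$$
\liminf_n N^{\min}(A_n)\ \ge\ R\cdot N^{\min}(\theta_{(\lambda)}).
$$

Both sides are measured after deployment. Thus $R_\lambda=1$ says that anticipating the dynamics never makes the outcome less fair.

## 5 The Fairness of Foresight

### 5.1 Three Regimes

> **Theorem 5.1 (Trichotomy).** For all $b,d,s\ge0$ and every $\lambda\in[0,1)$,
> $$
> R_\lambda(b,d,s)=\begin{cases}
> 1&\text{if } d=0,\text{ or } s=d,\text{ or both } b\le d\text{ and } s\notin(0,d),\\
> 1/2&\text{if } b\le d\text{ and } 0<s<d,\\
> 0&\text{if } b>d>0\text{ and } s\ne d.
> \end{cases}
> $$

The cases are exhaustive, and we call the first one *safe*. When defaults are penalized and rejections are not, the dynamics are safe exactly when one repayment undoes at most one default.

The medical example of Valdrighi et al. (2026), where $d=0$, is safe. Their main FICO experiments, with $b\le d=150$ and $s=50$, lie in the second regime. Liu et al. (2018) set $s=0$ and remark that a denied inquiry has a small effect compared with a default. The theorem shows that worst-case guarantees are discontinuous at this simplification.

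**Corollary 5.2.** *For safe dynamics, every policy $A$ with $\mathcal F_{\rm post}(A)>\mathcal F_{\rm post}(\theta_{(0)})$ is strictly worse on both post-deployment objectives than some other policy. If also $b>0$, every $0$-optimal sequence satisfies, for both groups,*

$$
\liminf_n N^g(A_n)-N^g(\theta_{(0)})\ \ge\ \frac{\sup_A J^g_{\bar c}(A)-J^g_{\bar c}(\theta_{(0)})}{\alpha(\theta^g_{(0)}+b,g)-\bar c}\ >\ 0.
$$

*For all other dynamics, there is an instance in which every policy with DM loss sufficiently close to the infimum is less fair than $\theta_{(0)}$.*

The lower bounds in Theorem 5.1 follow in three steps.

*Step 1: a fairness weight acts as a lower break-even point* (Section 5.2). This reduces the problem to a self-interested DM facing one group.

*Step 2: whatever an optimal DM gives up at low scores, it recovers at low scores* (Section 5.3). If it did not, it could repair its policy below some level $t$ and keep its gains above $t$. The conditions on $b,d,s$ make this repair possible.

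*Step 3: margin earned at lower scores takes more people to earn* (Section 5.4). Since Step 2 holds at every level, the people gained are at least as numerous as the people lost.

Section 6 gives the matching upper bounds. The remaining proofs are in Appendix A.

### 5.2 Fairness Weight vs. Break-Even Point

Write $T^g_c=\{x:\alpha(x,g)\ge c\}$.

**Proposition 5.3.** *Fix an instance and $\lambda\in[0,1)$. Then $\theta_{(\lambda)}\le\theta_{(0)}$ coordinatewise. If $\lambda>0$, there are a group $g$ and a number $c\le\bar c$ such that $N^g(T^g_c)\ge N^g(\theta_{(\lambda)})$ and every $\lambda$-optimal sequence satisfies*

$$
J^g_c(A_n)\to\sup_AJ^g_c(A),\qquad N^g(A_n)-N^{\min}(A_n)\to0.
$$

The first assertion is also in Valdrighi et al. (2026, Proposition 5.3).

### 5.3 Margin Lost vs. Margin Gained

Fix a group and $c\le\bar c$, and drop both from the notation. Let $f=\alpha-c$ and $T=\{f\ge0\}=[\theta,\infty)$, where $\theta=-\infty$ means $T=\mathbb R$. For an acceptance set $A$, define the disjoint events

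$$
\begin{aligned}
\mathsf{Lost}&=\{X\in T,\ X^a\in T,\ X_A\notin A\},\\
\mathsf{New}&=\{X\notin T,\ X_A\in A\cap T\},\\
\mathsf{Held}&=\{X\notin A,\ X-s\in A\cap T\}.
\end{aligned}
$$

Lost DS are accepted after deployment by $T$ but not by $A$. New DS start below $\theta$, repay, and land in $[\theta,\theta+b)$. Held DS start in $T$ and are rejected first but accepted later. For $t\in(\theta,\infty]$, put

$$
\ell(t)=\mathbb E[f(X^a);\mathsf{Lost},X^a<t],\quad
\nu(t)=\mathbb E[f(X_A);\mathsf{New},X_A<t],\quad
h(t)=\mathbb E[f(X);\mathsf{Held},X<t].
$$

**Proposition 5.4.** *Let $\varepsilon=\sup J-J(A)$.*

1. *If $b\le d$, then $\ell(t)\le\nu(t)+h(t)+\varepsilon$ for all $t$.*
2. *If $s\notin(0,d)$, then $\ell(t)\le\nu(t)+J(T)-J(A)$ for all $t\ge\theta+b$.*
3. *If $d=0$ or $s=d$, then $\ell(\infty)\le\varepsilon$.*

*In particular, for safe dynamics, $\ell(t)\le\nu(t)+\varepsilon$ for all $t$.*

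### 5.4 Margin vs. Acceptance Rate

Integrating these inequalities against $-\mathrm d(1/f)$ converts margins into numbers of people.

**Proposition 5.5.** *Suppose $J(A_n)\to\sup J$, and let $N_*=\liminf_nN(A_n)$.*

1. *For safe dynamics, $N_*\ge N(T)$. If also $b>0$ and $\theta$ is finite, then $N_*\ge N(T)+(\sup J-J(T))/f(\theta+b)$.*
2. *If $b\le d$, then $N_*\ge N(T)/2$.*
3. *If $b>0$, $s\notin(0,d)$ and $c=\bar c$, then $N_*\ge\bar c\,N(T)$.*

The third item qualifies the value $0$ in Theorem 5.1. When $s\notin(0,d)$, a self-interested DM retains at least a fraction $\bar c$ of each group's acceptance rate. The next section shows that this is tight in the third regime.

## 6 Worst-Case Instances

A *finite instance* consists of a finitely supported law for $X$, DM costs with break-even point $\bar c$, and the following data on $\Sigma=\operatorname{supp}X+\{0,b,-d,-s\}$: a non-decreasing $\alpha:\Sigma\to[0,1]$, and an upper set $T\subseteq\Sigma$ with $\alpha\ge\bar c$ on $T$ and $\alpha\le\bar c$ off $T$. Policies are subsets of $\Sigma$.

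**Lemma 6.1.** *Suppose every minimizer of the post-deployment DM loss in a finite instance has acceptance rate at most $n_0$. For every $\lambda\in[0,1)$ and $\epsilon>0$, there is an instance with the same dynamics and DM costs, satisfying Assumption 3.1, in which both groups have $N^g(\theta_{(\lambda)})\ge N(T)-\epsilon$ and $\limsup_nN^g(A_n)\le n_0+\epsilon$ for every $\lambda$-optimal sequence.*

**Mild rejection penalties ($0<s<d$).** Here the DM can reject applicants to preserve their scores for the next round. Everyone who later lands on the rejected score is then excluded.

Let $\bar c=c<1/4$, $e=c^3$ and $q=1/2+c$. Put mass $q$ at $0$ and $1-q$ at $d$. Define $f=\alpha-c$ by $f(-d)=0$, $f(d+b)=c$, and $f=e$ elsewhere. Take $T=\Sigma$, so $N(T)=1$, and write $a=\alpha(d)\in[c,2c]$.

The policy $\Sigma\setminus\{0\}$ has margin $J^\circ=qe+(1-q)ac>e$. A policy that rejects $d$ has margin at most $e$. A policy that accepts both $0$ and $d$ has margin at most $2cqe+(1-q)(ac+e)$. This is less than $J^\circ$ because $1-q<q(1-2c)$. Hence every optimal policy accepts $d$ and rejects $0$, and its acceptance rate is at most

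$$
q+(1-q)a\le\tfrac12+2c. \tag{1}
$$

**Large repayment rewards ($b>d>0$, $s\ne d$).** Here new DS can overtake the DS they displace, so a few of them can be worth more than many of the others.

Let $\bar c=c\in(0,1)$, $0<q<1/4$, and $0<e<\min\{c(1-c),(1-c)/2\}$. Put masses $3q$, $q$ and $1-4q$ at $-d$, $0$ and $d$. Let $\alpha$ equal $c/2$ on $(-\infty,-d]$, $c$ on $(-d,0]$, $c+e$ on $(0,d+b)$, and $1$ at $d+b$. With $T=\Sigma\cap[0,\infty)$ we have $N(T)\ge1-4q$. The expected margin of one DS has these upper bounds:

| Initial score | If accepted | If rejected |
|---|---|---|
| $d$ | $(c+e)(1-c)$ | $e$ |
| $0$ | $ce-\frac{c(1-c)}2\mathbf 1\{-d\in A\}$ | $0$ |
| $-d$ | $ce/2$ | $0$ |

Since $s\ne d$, the policy $\{-d\}\cup(\Sigma\cap(0,\infty))$ earns $(c+e)(1-c)$, $0$ and $ce/2$ in the three rows. The last two rows together contribute at most $3qce/2$ under any policy, and strictly less if $0$ is accepted. The first row contributes strictly less if $d$ is rejected. So every optimal policy accepts $d$ and rejects $0$, and its acceptance rate is at most

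$$
c+e+4q. \tag{2}
$$

**Accuracy costs.** Suppose instead that the DM loss is the probability of a wrong decision, so that $\bar c=1/2$. Lemma 6.1 holds for this loss too, and gives the following.

**Proposition 6.2.** *With accuracy costs, the retention ratio is $0$ for every $\lambda\in[0,1)$ whenever $d>0$ or $s>0$.*

## 7 Conclusion and Future Work

We determined exactly when post-deployment optimization is guaranteed to preserve Rawlsian fairness under selective and rejection costs. In the safe regime, the alignment between DM and DS found by Valdrighi et al. (2026) holds globally, over all deterministic policies. Outside it, the DM's best policy can cut the acceptance rate by half, or almost entirely.

The upper bounds use concentrated populations with thin margins, and we make no claim that such losses occur on real credit data. Finding conditions on the population that rule them out is a natural next step. Egalitarian fairness, false negative costs for DS, randomized decisions and score-dependent updates also remain open.

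## Ethical Considerations Statement

Our guarantees concern group acceptance rates in a stylized one-step model. Even in the safe regime, an optimal policy may reject a qualified individual while accepting a less qualified one. The results describe a DM's incentives and do not recommend these policies.

## A Proofs

### A.1 Proof of Proposition 4.1

Since $s=0$, rejected DS stay rejected, and

$$
J(A)=\int_A\big[u(x)\mathbf 1_A(x+b)+w(x)\mathbf 1_A(x-d)\big]\,dx.
$$

Every term involving a score below $\theta-b$ has a negative coefficient, so rejecting all those scores does not lower $J$. The only negative terms left are $w(y+d)\mathbf 1_A(y+d)\mathbf 1_A(y)$ with $y\in I$. Hence accepting all of $[\theta,\infty)\setminus(I+d)$ does not lower $J$ either.

As $d\ge2b$, that set contains $y+b$, $y+d-b$, $y+d+b$ and $y+2d$ for every $y\in I$. So $J(A)-J([\theta,\infty))$ is the integral over $I$ of a quantity that depends only on the decisions at $y$ and $y+d$. Three of its values are in the table. The fourth, for rejecting both scores, is non-positive. Maximizing pointwise gives a Borel set. ∎

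### A.2 Proof of Proposition 5.3

Let $M=\sum_g\rho^gJ^g_{\bar c}$ and $\kappa=\lambda\zeta/((1-\lambda)\eta)$. The scalarized problem is to maximize $W=M+\kappa N^{\min}$. We need one auxiliary lemma.

**Lemma A.1.** *For any dynamics, the closure $K$ of $\{(M(A),N^0(A),N^1(A)):A\text{ a policy}\}$ is compact and convex.*

*Proof.* The set is bounded. Fix policies $A,B$ and $\tau\in(0,1)$. By Dirichlet's simultaneous approximation theorem, there are integers $n_k\to\infty$ such that $n_kb$, $n_kd$ and $n_ks$ are within $1/k$ of integers. Let $E_k=\{x:n_kx\bmod1\in[0,\tau)\}$, and let $C_k$ follow $A$ on $E_k$ and $B$ elsewhere.

Unless $n_kX\bmod 1$ is within $1/k$ of $\{0,\tau,1\}$, the scores $X,X+b,X-d,X-s$ are all in $E_k$ or all outside it. Then $C_k$ treats the DS in both rounds as $A$ does if $X\in E_k$, and as $B$ does otherwise.

Fejér's lemma (Zygmund, 1959, Ch. II) states that $\int F(x)\psi(nx)\,dx\to\int F\cdot\int_0^1\psi$ for integrable $F$ and bounded measurable $1$-periodic $\psi$. It shows that the exceptional probability has upper limit at most $4\delta$ for each $\delta>0$, and so tends to $0$. Applied to the indicator of $E_k$, it shows that the vector of $C_k$ converges to $\tau$ times that of $A$ plus $1-\tau$ times that of $B$. ∎

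Write $N^{\min}=\min_\omega\sum_g\omega_gN^g$, with the minimum over probability vectors. The minimax theorem on $K$ gives $\omega$ such that

$$
\sup_AW=\sup_A\Big(M+\kappa\sum_g\omega_gN^g\Big)=\sum_g\rho^g\sup_AJ^g_{c_g},\qquad c_g=\bar c-\kappa\omega_g/\rho^g.
$$

Every policy satisfies $W\le M+\kappa\sum_g\omega_gN^g=\sum_g\rho^gJ^g_{c_g}$. So a $\lambda$-optimal sequence has $J^g_{c_g}(A_n)\to\sup J^g_{c_g}$ for both groups. If $\kappa>0$ and $\omega_g>0$, it also has $N^g(A_n)-N^{\min}(A_n)\to0$.

Now apply the same argument with $b=d=s=0$. In that problem $\theta_{(\lambda)}$ is optimal among all policies, because replacing an acceptance set by the upper half-line of equal probability does not lower its margin. We obtain a probability vector $\omega'$ such that $\theta^g_{(\lambda)}$ maximizes $\int_A(\alpha-c_g')p^g$, where $c'_g=\bar c-\kappa\omega'_g/\rho^g$. Its acceptance set is therefore $T^g_{c'_g}$, which proves $\theta_{(\lambda)}\le\theta_{(0)}$.

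Both $\omega$ and $\omega'$ sum to one, so some group has $\omega_g>0$ and $\omega_g\ge\omega'_g$. For this group, $T^g_{c_g}\supseteq T^g_{c'_g}$, and hence $N^g(T^g_{c_g})\ge N^g(\theta_{(\lambda)})$. Take $c=c_g$. ∎

### A.3 Proof of Proposition 5.4

Put $v_A=f(X_A)\mathbf 1\{X_A\in A\}$, so that $J(A)=\mathbb E v_A$. We compare policies for each realization of $(X,Y)$. On $\mathsf{Lost}$ we have $v_A=0$. We use the following observation.

$(*)$ If $B$ is obtained from $A$ by adding scores in $T$ and removing scores outside $T$, then $f\mathbf 1_B\ge f\mathbf 1_A$. Hence $v_B\ge v_A$ whenever $X_B=X_A$.

**Item 1.** Let $m=\min\{t-b,\theta\}$ and define the repaired policy

$$
B=\big(A\cap[m,\infty)\big)\ \cup\ [\theta,t)\ \cup\ \{x\ge\theta+d:\ x-s\notin A\}.
$$

Then $(*)$ applies, and $B\subseteq[m,\infty)$. We claim that

$$
v_B-v_A\ \ge\ f(X^a)\mathbf 1\{\mathsf{Lost},X^a<t\}-f(X_A)\mathbf 1\{\mathsf{New},X_A<t\}-f(X)\mathbf 1\{\mathsf{Held},X<t\}. \tag{3}
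$$

Since $J(B)-J(A)\le\varepsilon$, taking expectations then proves the item.

Suppose first that $\mathsf{Lost}$ occurs and $X^a<t$. We check that $X\in B$. This is clear if $X\in A$ or $X<t$. Otherwise $X^a<t\le X$, so $X=X^a+d\ge\theta+d$. Also $X-s=X_A\notin A$, so again $X\in B$. As $X^a\in[\theta,t)\subseteq B$, we get $v_B=f(X^a)$, and (3) holds.

In all other realizations the first term on the right of (3) vanishes. There are three cases.

- *$A$ and $B$ make the same decision at $X$.* Then $v_B\ge v_A$ by $(*)$.
- *$X\in A\setminus B$.* Then $X<m$, so $X-s\notin B$ and $v_B=0$. If $v_A>0$, then $\mathsf{New}$ occurs, $X_A=X+b<t$, and $v_A=f(X_A)$.
- *$X\in B\setminus A$.* If $X^a<\theta$, then $X=X^a+d<\theta+d$, which forces $X\in[\theta,t)$. Using $b\le d$, we get $X^a<t-d\le t-b$, so $X^a<m$ and $X^a\notin B$. Thus $v_B\ge0$ whether or not $X^a<\theta$. If $v_A>0$, then $X-s\in A\cap T$. So $\mathsf{Held}$ occurs, $X$ must lie in $[\theta,t)$, and $v_A=f(X-s)\le f(X)$.

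In each case (3) holds.

**Item 2.** We claim that $v_T-v_A\ge f(X^a)\mathbf 1_{\mathsf{Lost}}-f(X_A)\mathbf 1_{\mathsf{New}}$. On $\mathsf{Lost}$ this is an equality. If $X\notin T$, then $v_T=0$ and $v_A\le f(X_A)\mathbf 1_{\mathsf{New}}$.

In the remaining case $X\in T$, so $v_T=\max\{f(X^a),0\}$, and it suffices to show $v_A\le v_T$. If $X\in A$ or $s\ge d$, this follows from $X_A\le X^a$. If $X\notin A$ and $s=0$, then $v_A=0$.

Taking expectations gives the item for $t=\infty$. For $t\ge\theta+b$ we have $\nu(t)=\nu(\infty)$ and $\ell(t)\le\ell(\infty)$.

**Item 3.** Let $B=A\cup T$. On $\mathsf{Lost}$ we have $v_B=f(X^a)$, so it suffices to show that $v_B\ge v_A$ always. By $(*)$ we may assume $X\in T\setminus A$. If $X^a\ge X$, then $v_B=f(X^a)\ge\max\{f(X-s),0\}\ge v_A$. Otherwise the DS defaults and $d>0$, so $s=d$. Then $X_B=X_A$, and $(*)$ applies.

**Safe dynamics.** If $d=0$ or $s=d$, use item 3. Otherwise $b\le d$ and $s\notin(0,d)$. For $t\ge\theta+b$, use item 2 and $J(T)-J(A)\le\varepsilon$. For $t<\theta+b$, use item 1 and note that $h(t)=0$: the event $\mathsf{Held}$ is empty if $s=0$, and it implies $X\ge\theta+s\ge\theta+b$ if $s\ge d$. ∎

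### A.4 Proof of Proposition 5.5

Fix $A$ and let $\varepsilon=\sup J-J(A)$. After deployment, $A$ accepts all new DS, all held DS, and all DS accepted by $T$ that are not lost. Hence

$$
N(T)-N(A)\le P(\mathsf{Lost})-P(\mathsf{New}),\qquad P(\mathsf{Held})\le N(A). \tag{4}
$$

Fix a real $z>\theta$ and let $\varphi(x)=1/f(\max\{x,z\})$. This function is positive, continuous and non-increasing. So there is a measure $\mu$ on $(z,\infty]$, of total mass $1/f(z)$, with $\mu((x,\infty])=\varphi(x)$ for all real $x$. On $T$ we have $0\le f\varphi\le1$, with $f\varphi=1$ on $[z,\infty)$. Writing $r_z=P(\theta\le X^a<z)$, Fubini's theorem gives

$$
\int\ell\,d\mu\ge P(\mathsf{Lost})-r_z,\qquad\int\nu\,d\mu\le P(\mathsf{New}),\qquad\int h\,d\mu\le P(\mathsf{Held}). \tag{5}
$$

The number $r_z$ does not depend on $A$, and it tends to $0$ as $z\downarrow\theta$ because $X^a$ has a density.

**Item 1.** Proposition 5.4, (4) and (5) give $N(T)-N(A)\le\varepsilon/f(z)+r_z$. Apply this to $A_n$, let $n\to\infty$, and then let $z\downarrow\theta$.

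For the second statement take $z<\theta+b$. Safe dynamics have $s\notin(0,d)$, so item 2 of Proposition 5.4 applies on $(\theta+b,\infty]$, a set of measure $1/f(\theta+b)$. Therefore

$$
N(T)-N(A)\le\frac{\varepsilon}{f(z)}+r_z+\frac{J(T)-J(A)}{f(\theta+b)},
$$

and we take the same limits.

**Item 2.** Item 1 of Proposition 5.4, (4) and (5) give $N(T)-N(A)\le N(A)+\varepsilon/f(z)+r_z$. Take the same limits.

**Item 3.** A lost DS with $Y=1$ has $X^a\ge\theta+b$, while a new DS has $X_A<\theta+b$. Item 2 of Proposition 5.4 at $t=\infty$ therefore gives $P(\mathsf{Lost},Y=1)\le P(\mathsf{New})+\varepsilon/f(\theta+b)$. Consequently,

$$
N(A)\ge P(X\in T,Y=1)-P(\mathsf{Lost},Y=1)+P(\mathsf{New})\ge\bar c\,P(X\in T)-\frac{\varepsilon}{f(\theta+b)}.
$$

Finally, $P(X\in T)\ge N(T)$. ∎

### A.5 Proof of Lemma 6.1

Let $\xi>0$ be smaller than every gap in $\Sigma$, and let $U$ be independent of $X$ with a continuous density supported on $[0,\xi]$. Fix a small $\delta>0$ and take $\rho^0=\rho^1=1/2$. In group $g$, the score is $X+U$ with probability $1-\delta$ and is drawn from $\mathcal N(-g,1)$ otherwise. The shift makes group $1$ strictly disadvantaged.

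Give both groups a continuous, strictly increasing qualification function that takes the value $\bar c$ and is within $\delta$ of $\alpha(x)$ on each block $[x,x+\xi]$, $x\in\Sigma$. Choose it above $\bar c$ on the blocks of $T$ and below $\bar c$ on the others. Set $\zeta=(1-\lambda)\delta$. Assumption 3.1 holds.

For a Borel set $A$, let $A_U=\{x\in\Sigma:x+U\in A\}$. The dynamics preserve $U$. So, uniformly in $A$, a group's loss and acceptance rate are within $O(\delta)$ of the expected loss and acceptance rate of $A_U$ in the finite instance. Every subset of $\Sigma$ is realized by a union of blocks, and the fairness term is at most $(1-\lambda)\delta$. Hence, along a $\lambda$-optimal sequence, the expected excess loss of $A_U$ over the finite optimum is $O(\delta)+o(1)$ in each group.

There are finitely many subsets of $\Sigma$, so the non-optimal ones have excess loss bounded below by a positive constant independent of $\delta$. Thus $A_U$ is optimal with probability $1-O(\delta)-o(1)$, and $\limsup_n N^g(A_n)\le n_0+O(\delta)$.

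Finally, $\theta_{(0)}$ induces $T$, and $\theta_{(\lambda)}\le\theta_{(0)}$ by Proposition 5.3. So $N^g(\theta_{(\lambda)})\ge N(T)-O(\delta)$. The proof is the same for accuracy costs, whose static loss differs by a constant from a selective loss with the same break-even point. ∎

### A.6 Proof of Proposition 6.2

If $s>0$, put all mass at $0$. Let $\alpha=0$ on negative scores, and $\alpha=1/2$ on $T=\Sigma\cap[0,\infty)$. Then $N(T)\ge1/2$. Rejecting everyone makes no errors, while any policy with a positive acceptance rate makes some. So we can take $n_0=0$.

If $s=0<d$, put mass $q$ at $-d$ and $1-q$ at $0$, and take $0<e<q/4$. Let $\alpha(-2d)=0$, $\alpha(-d)=1/2-e$, and $\alpha=1/2$ on $T=\Sigma\cap(-d,\infty)$. Then $N(T)\ge(1-q)/2$. The policy $\{-d\}$ has error at most $1/2-q/4$, while any policy rejecting $-d$ has error at least $1/2-e$. So every optimal policy accepts $-d$. Given this, accepting $0$ raises the error on DS starting there from $1/2$ to $(1+e)/2$ and changes no other error probability. Every optimal policy therefore rejects $0$, and we can take $n_0=q$.

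Apply Lemma 6.1 and let $q,\epsilon\to0$. ∎

### A.7 Proofs of Theorem 5.1 and Corollary 5.2

**Lower bounds.** Let $R=1$ in the safe regime and $R=1/2$ in the second. If $\lambda=0$, an optimal sequence has $J^g_{\bar c}(A_n)\to\sup J^g_{\bar c}$ for each group, and Proposition 5.5 applies to both. If $\lambda>0$, take $g$ and $c$ from Proposition 5.3. Then

$$
\liminf_nN^{\min}(A_n)=\liminf_nN^g(A_n)\ge R\,N^g(T^g_c)\ge R\,N^{\min}(\theta_{(\lambda)}).
$$

**Upper bounds.** In the second regime, apply Lemma 6.1 to (1) and let $c,\epsilon\to0$. In the third, apply it to (2). Letting $e,q,\epsilon\to0$ gives $R_\lambda\le c$ for every $c\in(0,1)$. This proves the theorem.

**Corollary.** Let the dynamics be safe and $N^{\min}(A)<N^{\min}(\theta_{(0)})$. By the theorem, the constant sequence $A$ is not $0$-optimal. So the late terms of any $0$-optimal sequence have strictly lower DM loss than $A$. By the theorem again, they also have strictly higher $N^{\min}$.

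The displayed bound is item 1 of Proposition 5.5. Its numerator is positive by Valdrighi et al. (2026, Proposition 5.4), which states that a group's post-deployment loss, as a function of its threshold, has derivative $c_{FP}\big(\alpha(\theta^g_{(0)}+b,g)-\bar c\big)p^g(\theta^g_{(0)})$ at $\theta^g_{(0)}$. This derivative is positive when $b>0$.

For the other dynamics, Section 6 gives an instance in which every $0$-optimal sequence has $\limsup_nN^{\min}(A_n)<N^{\min}(\theta_{(0)})$. Policies at least as fair as $\theta_{(0)}$ therefore cannot approach the infimum of the DM loss. ∎
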